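# ONE DEVIATION SUFFICES: A SHORT PROOF OF THE QUALITY–NOVELTY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A benchmark that rewards new coverage makes each developer's payoff depend on what the others submit. The MOSAIC score of Anonymous (2026) measures coverage by a log determinant. Their main theorem says that, on an orthogonal menu and below a quality–novelty threshold, the equilibria are exactly the allocations of the $N$ best modes to the $N$ developers, and that all of these are optimal. Their proof examines four kinds of deviation and then treats optimality separately. We prove the whole theorem with a single deviation in place of those five steps. Every developer can secure the payoff of a sole occupant of the $N$th best mode, and this leaves only one candidate equilibrium, up to renaming the developers. Its stability and optimality then require no calculation. The argument is self-contained, gives the exact threshold for every number of developers and modes, and extends to modes that overlap slightly.

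## 1 INTRODUCTION

A scoring rule defines a game among the developers it scores. If the rule pays for quality alone, they all choose the best available kind of answer, or *mode*. MOSAIC (Anonymous, 2026) also pays each developer for the coverage that would be lost without its entry. Theorem 1 of that paper shows that, when qualities are close enough, this payment spreads the developers over the best modes.

The original proof is elementary and proceeds by cases. It excludes profiles that repeat a mode, and then profiles that skip a good one. It tests the remaining profiles against moves to unused modes, and then against moves to occupied ones. Finally it shows that they are optimal. How many of these steps are needed?

Consider two developers who each submit one of three sorting algorithms, with qualities $0.5$, $0.4$ and $0.1$. A developer receives its algorithm's quality plus $\log 2$ if it is alone there, or plus $\log(3/2)$ if it shares. Its rival cannot occupy both of the two best algorithms, so it can always earn at least $0.4+\log 2\approx1.09$. Sharing pays less than $1$, and so does the third algorithm. An equilibrium must therefore split the two best algorithms between the developers. An optimal profile is always an equilibrium under this kind of payment, so one such split is optimal. The other split is the same population with the names exchanged. The general proof is no longer than this example.

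**Contributions.**

1. **Proof.** One inequality and the symmetry between developers identify both the equilibria and the optima (Theorem 1).
2. **Threshold.** The proof needs a bound only on the quality range of the best $N$ modes, and that weaker condition is also necessary (Proposition 1).
3. **Overlap.** The same argument applies to nearly orthogonal modes, where coverage need not be a sum over modes (Proposition 2).

## 2 The Game: One Objective and Its Marginal Payments

### 2.1 What the Evaluator Maximizes

We use the model of Anonymous (2026, Section 3.1). Fix integers $d\ge N\ge2$, constants $\alpha,\omega>0$, orthonormal vectors $e_1,\dots,e_d$, and qualities $b_1>\dots>b_d\ge0$. For any finite list $a$ of modes from $\{1,\dots,d\}$, define its coverage and its objective value by

$$V(a)=\log\det\Big(\mathbf I+\alpha\sum_j e_{a_j}e_{a_j}^\top\Big),\qquad \Pi(a)=\sum_j b_{a_j}+\omega V(a).$$

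Neither depends on the order of the list. A *profile* is a list of length $N$, with one entry per developer. A *top allocation* is a permutation of $(1,\dots,N)$, that is, a no-repeat allocation of the $N$ highest-quality modes.

### 2.2 What a Developer Receives

Write $a_{-i}$ for the profile $a$ with entry $i$ deleted. Standalone scoring pays developer $i$ the quality $b_{a_i}$. MOSAIC pays

$$u_i(a)=b_{a_i}+\omega\big[V(a)-V(a_{-i})\big]=\Pi(a)-\Pi(a_{-i}).\tag{1}$$

An *equilibrium* is a pure Nash profile: no developer can strictly raise its payoff by changing its own entry.

Suppose developer $i$ is on mode $k$ together with $m$ others. The matrix defining $V$ is diagonal in the basis of modes, and entry $i$ raises one diagonal element from $1+\alpha m$ to $1+\alpha m+\alpha$. Hence

$$u_i(a)=b_k+\omega g(m),\qquad g(m):=\log\Big(1+\frac{\alpha}{1+\alpha m}\Big).\tag{2}$$

The function $g$ is strictly decreasing on $[0,\infty)$. Its first drop is the *novelty premium*

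$$\chi_\alpha:=g(0)-g(1)=\log\frac{(1+\alpha)^2}{1+2\alpha}.$$

## 3 Stable Populations from a Single Deviation

### 3.1 The Threshold Theorem: A Payoff Floor and a Symmetry

The original theorem assumes $R_b:=b_1-b_d<\omega\chi_\alpha$. Since $b_1-b_N\le R_b$, the following statement contains all of it.

**Theorem 1 (Quality–novelty threshold).**

*(i) If $b_1-b_N<\omega\chi_\alpha$, then the MOSAIC equilibria, the global maximizers of $\Pi$ over profiles, and the top allocations are the same set.*

*(ii) The only standalone equilibrium is $(1,\dots,1)$.*

*(iii) If $N=d=2$ and $R_b\ge\omega\chi_\alpha$, then $(1,1)$ is a MOSAIC equilibrium.*

*Proof.* (i) In an equilibrium, take any developer, say on mode $k$ with $m$ others. Its $N-1$ rivals leave one of the modes $1,\dots,N$ free, possibly $k$ itself, and choosing that mode pays at least $b_N+\omega g(0)$. So $b_k+\omega g(m)\ge b_N+\omega g(0)$, which is the middle inequality in

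$$0\;\le\;\omega\big[g(0)-g(m)\big]\;\le\;b_k-b_N\;<\;\omega\big[g(0)-g(1)\big].\tag{3}$$

The outer two hold because $g$ decreases and by hypothesis. The first two inequalities give $k\le N$, and the last two give $m=0$. Thus every equilibrium is a top allocation.

Every maximizer of $\Pi$ is an equilibrium by (1), since $\Pi(a_{-i})$ does not depend on $a_i$. There are finitely many profiles, so

$$\varnothing\ne\{\text{maximizers}\}\subseteq\{\text{equilibria}\}\subseteq\{\text{top allocations}\}.\tag{4}$$

The top allocations are reorderings of one list and have the same value of $\Pi$. One of them is a maximizer, so all are, and the three sets coincide.

(ii) Mode $1$ pays strictly more than any other, whatever the rivals choose.

(iii) By (2), the only available move changes the mover's payoff by $\omega\chi_\alpha-R_b\le0$. □

**Corollary 1 (Convergence).** *Under the hypothesis of (i), every maximal sequence of strictly improving unilateral moves ends at a top allocation.*

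*Proof.* By (1) each move raises $\Pi$, so no profile recurs. The sequence therefore stops at an equilibrium, and (i) applies. □

### 3.2 Which Steps Disappear?

**The proof never tests a top allocation for stability and never evaluates $\Pi$.** Table 1 compares it with the original. Both use the payoff formula (2), and parts (ii) and (iii) are the same one-line checks in both.

| Claim | Anonymous (2026, Section B.5) | This proof |
|---|---|---|
| No equilibrium repeats a mode | Deviation from a shared mode to an unused one | Inequality (3) |
| No equilibrium skips a top mode | Deviation from a low mode to the skipped one | The same inequality |
| Top allocations resist moves to unused modes | A third deviation | Inclusions (4) and symmetry |
| Top allocations resist moves to occupied modes | A fourth deviation, using the threshold again | The same step |
| Top allocations are optimal | The potential theorem, the first deviation again, and a comparison of no-repeat profiles | The same step |

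Table 1: **Five steps become two.** The threshold is used once in part (i), in the last inequality of (3).

## 4 Beyond the Original Statement: Exactness and Overlap

Theorem 1 is now proved, and nothing in it depends on this section. We record two by-products of the argument.

### 4.1 Is the Threshold Exact on Every Menu?

The original condition is tight in the worst case, $N=d=2$, but it depends on the quality of modes that nobody uses. It fails, for instance, in the example of Section 1, where $\alpha=\omega=1$ and $R_b=0.4>\log(4/3)$. The condition used in (3) is exact in every instance.

**Proposition 1 (Exact threshold).** *For any $d\ge N\ge2$, if $b_1-b_N\ge\omega\chi_\alpha$ then some MOSAIC equilibrium repeats a mode. The conclusion of Theorem 1(i) therefore holds if and only if $b_1-b_N<\omega\chi_\alpha$ (proof in Section A.1).*

### 4.2 Must the Modes Be Orthogonal?

Inequality (3) needs only an upper bound on the current payoff and a lower bound on the payoff at a free mode. The symmetry step uses no geometry. Both therefore tolerate a small overlap between modes.

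**Proposition 2 (Nearly orthogonal menus).** *Replace $e_1,\dots,e_d$ by unit vectors $\phi_1,\dots,\phi_d$ with $|\phi_k^\top\phi_\ell|\le\mu$ for $k\ne\ell$, and put $\varepsilon:=g(0)-g\big((N-1)\mu^2\big)$. Suppose that*

$$b_1-b_N+\omega\varepsilon<\omega\chi_\alpha$$

*and, if $d>N$, that $\omega\varepsilon<b_N-b_{N+1}$. Then the MOSAIC equilibria, the maximizers of $\Pi$ and the top allocations coincide (proof in Section A.2).*

At $\mu=0$ we have $\varepsilon=0$ and recover Theorem 1(i).

## 5 Related Work

Three bodies of work bear on the proof. The first is MOSAIC itself. The model, the threshold theorem and its convergence corollary under the condition on $R_b$, the formula (2), and the idea of moving to an unused mode are all due to Anonymous (2026). Theirs is the only earlier proof of this particular theorem that we know. Their half-optimum bound for general menus and their results on a persistent reference are separate statements, which we do not revisit.

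The second is potential games. That marginal-contribution payments make every optimum an equilibrium is standard (Monderer & Shapley, 1996; Marden & Wierman, 2013), and finding an equilibrium by optimizing a potential goes back to Rosenthal (1973). The first inclusion in (4) is that observation.

The third is congestion games. By (2), the orthogonal game is a symmetric singleton congestion game, and $\Pi$ is its Rosenthal potential up to sign and an additive constant. In such games every equilibrium optimizes the potential (Fotakis, 2010). Bilò et al. (2024, Proposition 1) prove this along a path of profiles from an optimum to a renamed equilibrium. Groenland & Schäfer (2018, Theorem 6) identify the equilibria with the outcomes of greedy entry, by an induction over the players. Theorem 1(i) and Proposition 1 can also be derived from these results, at the cost of the path or the induction and of identifying the optimum. Classical marginal analysis (Fox, 1966) finds that optimum by sorting the increments $b_k+\omega g(m)$, but a deviation argument is still needed to exclude other equilibria.

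Both of our devices have precedents in that literature. Xu et al. (2023) describe equilibria through a cutoff payoff when rewards are shared equally, and Groenland & Schäfer (2018, Theorems 7 and 9) argue from uniqueness up to permutation. Our contribution is to observe that here the pigeonhole principle supplies the cutoff, that the cutoff alone gives uniqueness, and that the case analysis, the path, the induction and the sorting can then all be omitted.

## 6 Conclusion

Below the threshold, every developer can secure a payoff that only a sole occupant of a top mode receives. This determines the equilibrium population. Since an optimum exists and is an equilibrium, that population is both stable and optimal.

## AI USE STATEMENT

An AI model wrote this paper, including its proofs. The proofs have not been checked by a proof assistant.

## REFERENCES

Anonymous. MOSAIC: Dynamic benchmarking as mechanism design. Manuscript under review for ICLR 2027, 2026.

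Vittorio Bilò, Angelo Fanelli, Laurent Gourvès, Christos Tsoufis, and Cosimo Vinci. Minimizing Rosenthal's potential in monotone congestion games. *arXiv preprint arXiv:2408.11489*, 2024.

Dimitris Fotakis. Congestion games with linearly independent paths: Convergence time and price of anarchy. *Theory of Computing Systems*, 47(1):113–136, 2010.

Bennett Fox. Discrete optimization via marginal analysis. *Management Science*, 13(3):210–216, 1966.

Carla Groenland and Guido Schäfer. The curse of ties in congestion games with limited lookahead. *arXiv preprint arXiv:1804.07107*, 2018.

Jason R. Marden and Adam Wierman. Distributed welfare games. *Operations Research*, 61(1):155–168, 2013.

Dov Monderer and Lloyd S. Shapley. Potential games. *Games and Economic Behavior*, 14(1):124–143, 1996.

Robert W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2:65–67, 1973.

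Renzhe Xu, Haotian Wang, Xingxuan Zhang, Bo Li, and Peng Cui. Competing for shareable arms in multi-player multi-armed bandits. *arXiv preprint arXiv:2305.19158*, 2023.

## Appendix A Proofs of the Two Extensions

### A.1 Exact Threshold

*Proof of Proposition 1.* Every no-repeat profile has coverage $N\log(1+\alpha)$, so $(1,\dots,N)$ has the largest value of $\Pi$ among them. Move its last developer to mode $1$. By (1) and (2), this changes $\Pi$ by

$$b_1+\omega g(1)-b_N-\omega g(0)=b_1-b_N-\omega\chi_\alpha\ge0.$$

A profile with a repeated mode is thus at least as good as every no-repeat profile. Hence some maximizer of $\Pi$ repeats a mode, and by (1) it is an equilibrium. Together with Theorem 1(i), this gives the equivalence. □

### A.2 Nearly Orthogonal Menus

*Proof of Proposition 2.* Fix an equilibrium $a$ and a developer $i$, and put $L=\mathbf I+\alpha\sum_{j\ne i}\phi_{a_j}\phi_{a_j}^\top$. The rank-one identity $\det(L+\alpha\phi\phi^\top)=(1+\alpha\phi^\top L^{-1}\phi)\det L$ shows that choosing mode $r$ pays this developer

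$$b_r+\omega\log\big(1+\alpha\phi_r^\top L^{-1}\phi_r\big).$$

Suppose it is on mode $k$ with $m$ others. Then $L\succeq\mathbf I+\alpha m\phi_k\phi_k^\top$. Inversion reverses the order of positive definite matrices, so $\phi_k^\top L^{-1}\phi_k\le1/(1+\alpha m)$. Its current payoff is therefore at most $b_k+\omega g(m)$.

Some mode $\ell\le N$ is used by none of its rivals, and for that mode $\phi_\ell^\top L\phi_\ell\le1+\alpha(N-1)\mu^2$. The Cauchy–Schwarz inequality for $L^{1/2}\phi_\ell$ and $L^{-1/2}\phi_\ell$ gives

$$\phi_\ell^\top L^{-1}\phi_\ell\ge\frac1{\phi_\ell^\top L\phi_\ell}\ge\frac1{1+\alpha(N-1)\mu^2}.$$

Choosing $\ell$ therefore pays at least $b_N+\omega[g(0)-\varepsilon]$. The equilibrium condition and the first hypothesis now give the analogue of (3):

$$0\;\le\;\omega\big[g(0)-g(m)\big]\;\le\;b_k-b_N+\omega\varepsilon\;<\;\omega\big[g(0)-g(1)\big].$$

If $k>N$, the second hypothesis makes $b_k-b_N+\omega\varepsilon$ negative, which is impossible. So $k\le N$, and the last two inequalities give $m=0$. Every equilibrium is thus a top allocation.

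Identity (1) still holds, and $\Pi$ is still independent of the order of the list. The inclusions (4) therefore hold, and they are equalities for the same reason as in Theorem 1. □
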